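\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Hist}{Hist}
\DeclareMathOperator{\Amp}{Amp}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Joint Redistribution: Prescribing Fourier Amplitudes\\ while Keeping Colors and Textures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

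\begin{abstract}
We determine which distributions of Fourier amplitudes a large image can be given by permuting its pixels while keeping, in every region, the distribution of its patches of every fixed size. Apart from symmetry, the only constraint is that the mean square amplitude near each frequency must not exceed the spectral density. In particular, every bounded stationary texture with a spectral density has realizations with the correct local statistics whose raw, unsmoothed periodograms converge to that density. When only the pixel histogram has to be kept, we prove a converse to the uncertainty principle. Any centered pixel histogram and any amplitude histogram of equal energy belong, up to a small mean square error, to one image, provided that they satisfy the Donoho--Stark inequality with room to spare. Both results hold in every dimension. The proofs build on the recent construction of flat Littlewood polynomials.
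\end{abstract}

\noindent
\textbf{Keywords} Histogram matching $\cdot$ Fourier amplitudes $\cdot$ Texture $\cdot$ Periodogram $\cdot$ Uncertainty principle

\section{Introduction}
\noindent
Histogram matching gives the pixel values of an image any desired distribution. Harar, Elbr\"achter, D\"orfler and Johnson~\cite{Redistributor} apply the same transformation to the amplitudes of the Fourier coefficients in order to transfer sharpness. The two uses interfere. Those authors observe that redistributing the amplitudes can change the colors in a way that is hard to predict, and restoring the colors changes the amplitudes again. This raises a question that precedes the choice of an algorithm. Is there an image that has both distributions, and can it still look like the source?

One might expect a negative answer. The Fourier coefficients of a random texture obey a central limit theorem, so at each frequency the amplitude follows a Rayleigh law whose scale is fixed by the texture~\cite{FreedmanLane,PeligradWu}. Departing from this law is difficult even when there is no texture to keep. Asking for two gray levels and a constant amplitude is the flatness problem for Littlewood polynomials, which was open for some sixty years. We show that the answer is nevertheless positive, and we identify the obstructions.

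\section{Related Work}
\noindent
Several methods alternate between constraints on values and constraints in a transform domain. Examples are the texture synthesis of Heeger and Bergen~\cite{HeegerBergen}, the surrogate data of Schreiber and Schmitz~\cite{IAAFT}, and the SHINE toolbox~\cite{SHINE}. They do not determine which targets are compatible. Random phase noise~\cite{RPN} has prescribed amplitudes, but in general does not keep the histogram or the patches of the source.

On the theoretical side, the uncertainty principle of Donoho and Stark~\cite{DonohoStark} and the rearrangement inequalities of~\cite{JodeitTorchinsky,Montgomery,Jaming} restrict the distribution of a Fourier transform in terms of that of the function. These results give necessary conditions, whereas our concern is sufficiency.

The closest work is on flat polynomials. Kahane~\cite{Kahane} constructed polynomials with unimodular coefficients and asymptotically constant modulus. For coefficients $\pm1$, flatness up to constant factors was proved in~\cite{BBMST}, and asymptotically constant modulus was obtained in recent preprints of OpenAI~\cite{OpenAIMinimal,OpenAIUltraflat}. We take three ideas from that work: sampling an auxiliary polynomial on a torus along quadratic phases, spreading its coefficients so that they match the widths of the resulting frequency bands, and packing these bands. Our Lemma~\ref{lem:spread} is a mean square version of the argument in \cite[Section~4]{OpenAIUltraflat}. Our Lemma~\ref{lem:pack} extends the packing lemma stated in \cite[Section~5]{OpenAIUltraflat} to nonuniform weights and to any dimension. It is proved by R\"odl's nibble~\cite{Rodl}, and is analogous to Kahn's weighted matching theorem~\cite{Kahn}.

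\section{Our Contribution}
\noindent
Theorem~\ref{thm:texture} describes all limiting joint distributions of frequency and amplitude that are compatible with the colors and local patch statistics of an arbitrary bounded image. No model for the image is assumed. For the amplitude histogram alone, it says that a law $\nu$ can be reached if and only if
\begin{equation}\label{eq:criterion}
 \int\min(r^2,u)\,d\nu(r)\le\int\min(S(\omega),u)\,d\omega
 \qquad\text{for all }u>0,
\end{equation}
where $S$ is the spectral density of the image.

Theorem~\ref{thm:converse} drops the patches and allows both histograms to extend over arbitrarily many orders of magnitude, as the $1/|\omega|$ amplitudes of photographs do. Consider an image with $N$ pixels, and add the share of energy in its $s$ largest pixels to the share in its $t$ largest Fourier coefficients. By the uncertainty principle, this sum is at most $1+o(1)$ when $st/N\to0$. We prove that two histograms are compatible as soon as the same bound holds whenever $st/N$ is bounded.

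The main new steps are a representation of arbitrary stationary fields by torus polynomials that retains the spectral density, a packing that keeps each wave at the frequency required by the texture, and a matching of scales between the two domains. The results are existence theorems, and we make no claim about practical image sizes.

\section{Description of the Method}
\noindent
Fix a dimension $d\ge1$ and a number of channels $c\ge1$. Let $\Lambda_n=\{0,\dots,n-1\}^d$, $N=n^d$, $\T=\R/\Z$ and $\e(t)=\exp(2\pi it)$. An \emph{image} is a map $z\colon\Lambda_n\to\C^c$, extended by zero to $\Z^d$. With $|\cdot|$ denoting the Euclidean norm, put
\[
 \|z\|^2=\frac1N\sum_k|z(k)|^2,\qquad
 \hat z(\omega)=\frac1{\sqrt N}\sum_kz(k)\,\e(-k\cdot\omega),\quad\omega\in\T^d .
\]
The function $|\hat z|^2$ is the \emph{periodogram}. Let $\lambda_n$ be either the uniform law on the DFT grid $\Lambda_n/n$ or Haar measure on $\T^d$. Unless we specify one, both choices are allowed. In both cases $\int|\hat z|^2d\lambda_n=\|z\|^2$.

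We write $\Hist(z)$ for the law of $z(k)$ with $k$ uniform in $\Lambda_n$, and $\Amp(z)$ for the law of $|\hat z|$ under $\lambda_n$. A \emph{rearrangement} of $x$ is an image $x\circ\pi$, where $\pi$ permutes $\Lambda_n$. By Birkhoff's theorem, the quadratic Wasserstein distance satisfies
\begin{equation}\label{eq:birkhoff}
 W_2(\Hist(x),\Hist(z))=\min_\pi\|x\circ\pi-z\| .
\end{equation}
It therefore suffices to build an image whose histogram is nearly right. A final histogram matching makes it exact and, by Parseval's identity, hardly changes the Fourier transform.

The image will be a mosaic of small tiles. On each tile it has the form $F(Y(k))$, where
\[
 F(y)=\sum_{a\in A}f_a\,\e(a\cdot y),\qquad y\in\T^m,
\]
and $Y(k)=y+\theta k+(\text{a small quadratic term})$ with $\theta\in\T^{m\times d}$. A patch does not detect the quadratic term, so the texture is that of the stationary field $k\mapsto F(y+\theta k)$. The Fourier transform does detect it. The term with index $a$ is spread evenly over a small box near the frequency $a\theta\in\T^d$, where $a$ is read as a row vector. If all boxes are disjoint, we can set the amplitudes by choosing their volumes.

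We call a finite nonempty set $A=-A\subset\Z^m\setminus\{0\}$ \emph{simple} if $a,a'\in A$ are parallel only when $a'=\pm a$. We let $A^+$ contain one element of each pair $\pm a$. If $\theta$ is uniform, then $a\theta$ is uniform on $\T^d$, and $(a\theta,a'\theta)$ is uniform on $\T^{2d}$ for $a'\ne\pm a$, since both maps are surjective homomorphisms.

A matrix $V\in\R^{m\times d}$ with columns $v_l$ is \emph{generic} if $a\cdot v_l\ne0$ for all $l$ and all $a\in\Z^m\setminus\{0\}$. Given $A$ and a generic $V$, a \emph{track} is a pair $(\theta,\tau)$ with $\tau>0$ small. Its \emph{mass} is $\tau^d$, and its \emph{boxes} are
\[
 B_a(\theta,\tau)=\big\{a\theta+\big((a\cdot v_l)u_l\big)_{l\le d}\colon u\in(0,\tau)^d\big\}\subset\T^d,\qquad a\in A .
\]
They satisfy $B_{-a}=-B_a$ and have volume $\vol(a)\tau^d$, where $\vol(a)=\prod_l|a\cdot v_l|$.

\section{Algorithms}
\noindent
The construction has four stages. We represent the texture by polynomials $F$, adjust the volumes of the boxes, make the boxes disjoint, and assemble the tiles.

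\subsection{Representing a Texture}
\noindent
The \emph{spectral measure} of a stationary $\R^c$-valued field $X$ on $\Z^d$ is the measure $\rho$ with $\int\e(k\cdot\omega)\,d\rho=\E\langle X(k),X(0)\rangle$.

\begin{definition}
A \textbf{wave field} is a field $W(k)=F_\theta(y+\theta k)$, where $(y,\theta)$ is uniform on $\T^m\times\T^{m\times d}$ and
\[
 F_\theta(y)=\sum_{a\in A}f_a(\theta)\,\e(a\cdot y),\qquad A=\{-1,0,1\}^m\setminus\{0\},
\]
with continuous coefficients $f_a=\overline{f_{-a}}\colon\T^{m\times d}\to\C^c$.
\end{definition}

This set $A$ is simple. A wave field is stationary and centered, and it has the continuous, even spectral density
\begin{equation}\label{eq:wavedensity}
 S_W(\omega)=\sum_{a\in A}\E\big[\,|f_a(\theta)|^2\bigm|a\theta=\omega\big].
\end{equation}

\begin{lemma}\label{lem:wave}
\emph{(a)} Let $X$ be a bounded stationary $\R^c$-valued field with mean $b$, and let $S$ be the density of the absolutely continuous part of its spectral measure. There are wave fields $W_j$ such that $b+W_j\to X$ in finite-dimensional distributions and second moments, and $S_{W_j}\to S$ in measure.

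\emph{(b)} Every centered law on $\C$ with finite second moment is a $W_2$-limit of laws of nonzero polynomials $\sum_{a\in A}f_a\e(a\cdot y)$ with $A$ simple and $f_{-a}=f_a$.
\end{lemma}

\begin{proof}
We first approximate $X$ by a function of independent variables, a standard device in ergodic theory. Select each site of $\Z^d$ independently with probability $p$. Let $j(k)$ be the selected site nearest to $k$, with ties broken lexicographically. Take independent copies $X^j$ of $X$, $j\in\Z^d$, and set
\[
 X'(k)=X^{j(k)}(k-j(k)),\qquad q_p(k)=\PP[j(k)=j(0)].
\]
The function $q_p$ is positive definite. It is summable, because $j(k)=j(0)$ forces one of $0,k$ to have no selected site at distance less than $|k|/2$. If $j(k)\ne j(0)$, the distances from $0$ to its two nearest selected sites differ by at most $2|k|$. The probability of this tends to zero with $p$, since the selected set, scaled by $p^{1/d}$, converges to a Poisson process. Hence $q_p\to1$ pointwise and $X'\to X$ in finite-dimensional distributions.

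The covariance of $X'$ is $q_p$ times that of $X$. Thus $X'-b$ has spectral density $K_p*\rho_0$, where $\rho_0$ is the spectral measure of $X-b$ and the probability densities $K_p$ converge weakly to $\delta_0$. We have $K_p*S\to S$ in $L^1$. Up to arbitrarily small mass, the singular part of $\rho_0$ is carried by a compact null set, and its convolution with $K_p$ concentrates on any neighborhood of that set. So this convolution tends to zero in measure, and $K_p*\rho_0\to S$ in measure.

The randomness used at each site can be generated from one standard normal variable. Hence $X'(k)-b=H(G(k+\cdot))$, with $G$ an iid normal field and $H$ centered and square integrable. Approximating $H$ in $L^2$ changes the spectral measure little in total variation. Polynomials are dense and are spanned by powers of linear forms. We may therefore assume that $H$ is a finite combination, with coefficients in $\R^c$, of terms $H_h(\langle u,G\rangle)$. Here $H_h$ is the monic Hermite polynomial of degree $h\ge1$, and $u\in\ell^2(\Z^d)$ is a finitely supported real unit vector.

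Let $\theta_i$ be the rows of $\theta$, and put
\[
 \xi^u_i(k)=\sqrt2\sum_{k'}u(k')\cos2\pi\big(y_i+\theta_i\cdot(k+k')\big).
\]
For $i=1,\dots,m$ these families are iid, bounded and centered, and they have the same covariances as $\langle u,G(k+\cdot)\rangle$. Define $W$ by replacing each $H_h(\langle u,G(k+\cdot)\rangle)$ by
\begin{equation}\label{eq:ustat}
 m^{-h/2}\sum_{i_1,\dots,i_h\text{ distinct}}\xi^u_{i_1}(k)\cdots\xi^u_{i_h}(k).
\end{equation}
Since the indices are distinct, $W$ is a wave field.

The limit of \eqref{eq:ustat} as $m\to\infty$ is classical~\cite{RubinVitale}. The power sums of the numbers $\xi^u_i(k)/\sqrt m$ converge in distribution to $\langle u,G(k+\cdot)\rangle,1,0,0,\dots$, jointly in $u$ and $k$. By Newton's identities, the variables \eqref{eq:ustat} converge jointly to the Hermite polynomials that they replace. Their covariances equal those of the limits, up to the factor $m(m-1)\cdots(m-h+1)/m^h$ in degree $h$, and vanish outside a fixed finite set of lags. Hence the spectral densities converge uniformly. A diagonal choice proves (a).

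For (b), write the law as that of a complex function of $G(0)$ and use the same approximation with $u=\delta_0$. At $k=0$ the result is a polynomial in the variables $\cos2\pi y_i$, so $f_{-a}=f_a$. If it is zero, add a small multiple of $\cos2\pi y_1$.
\end{proof}

\subsection{Adjusting the Amplitudes}
\noindent
We use the well-known fact that a chirp has a flat spectrum on the band that it sweeps. In the next lemma $d=1$.

\begin{lemma}\label{lem:chirp}
Let $I\subset[0,n)$ be an interval of length $s$, and let $\varphi$ be a real quadratic polynomial with $\varphi''=\kappa$ and $|\kappa|s\le1/4$. Put $J=\varphi'(I)\bmod1$ and $G(\omega)=\sum_{k\in I\cap\Z}\e(\varphi(k)-k\omega)$. As $|\kappa|s^2\to\infty$, uniformly in the other data,
\[
 \sup|G|=o(s),\qquad\int\big(|G|-|\kappa|^{-1/2}\one_J\big)^2d\lambda_n=o(s).
\]
Similarly, as $|\kappa|\to\infty$, the moduli of the Fourier coefficients of $\e(\kappa u^2/2)$, $u\in[0,1)$, are within $o(1)$ in $\ell^2$ of the sequence that equals $|\kappa|^{-1/2}$ between $0$ and $\kappa$ and vanishes elsewhere.
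\end{lemma}

\begin{proof}
Choose the representative of $\omega$ so that $|\varphi'-\omega|\le3/4$ on $I$. For such a phase, the sum differs from $\int_I\e(\varphi(t)-t\omega)\,dt$ by $O(1)$ \cite[Lemma~8.8]{IK}. This Fresnel integral is $O(|\kappa|^{-1/2})$, which gives the first claim.

If $\omega\in J$ is at distance at least $\eta|J|$ from the ends of $J$, the integral has modulus $|\kappa|^{-1/2}+O(1/(\eta|J|))=(1+o(1))|\kappa|^{-1/2}$. Since $n|J|\ge|\kappa|s^2\to\infty$, these $\omega$ have $\lambda_n$-measure $(1-2\eta+o(1))|\kappa|s$. They account for $(1-2\eta+o(1))s$ of the total $\int|G|^2d\lambda_n=s+O(1)$. Letting $\eta\to0$ gives the second claim. The last claim follows in the same way, since the coefficients are themselves Fresnel integrals.
\end{proof}

One matrix $V$ has too few entries to prescribe all the volumes $\vol(a)$. Following~\cite{OpenAIUltraflat}, we remedy this by splitting each frequency into many.

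\begin{lemma}\label{lem:spread}
Let $A\subset\Z^m$ be simple, $\ell_a=\ell_{-a}>0$ for $a\in A$, $D=|A^+|$ and $\eps\in(0,1)$. There are a measurable map $P\colon\T^D\to\R^m$, finite sets $K_a=-K_{-a}\subset\Z^D$, a generic $V\in\R^{(m+D)\times d}$ and numbers $\beta_{a,j}\in\C$ such that, for all $a\in A$ and $j\in K_a$,
\[
 |\beta_{a,j}|^2=\frac{\vol(a,j)}{\ell_a},\qquad
 \Big\|\e(a\cdot P(u))-\sum_{j\in K_a}\beta_{a,j}\,\e(j\cdot u)\Big\|_{L^2(\T^D)}\le\eps .
\]
The set $A'=\{(a,j)\colon a\in A,\ j\in K_a\}$ is simple, and $\sum_{j\in K_a}\vol(a,j)=(1+O(\eps))\ell_a$.
\end{lemma}

\begin{proof}
Fix a generic $V_0\in\R^{m\times d}$, with volumes $\vol_0(a)$. For $a\in A^+$ choose $g_a^0$ orthogonal to $a$ and to no other element of $A^+$. Put $g_a=g_a^0+t\,t_aa$ with $t_a>0$. As $t\downarrow0$,
\[
 \Delta_a:=\prod_{a'\in A^+}|a\cdot g_{a'}|=(1+o(1))\,t\,t_a|a|^2\prod_{a'\in A^+\setminus\{a\}}|a\cdot g^0_{a'}| .
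\]
By choosing the $t_a$, taking $t$ small and then dividing one of the vectors by $t$, we make every $\Delta_a$ as close as we wish to $\ell_a/\vol_0(a)$.

Let $P(u)=\frac T2\sum_{a'\in A^+}u_{a'}^2\,g_{a'}$ for $u\in[0,1)^D$. Let $K_a$ consist of the integer vectors $j$ with $j_{a'}$ between $0$ and $T\,a\cdot g_{a'}$ for all $a'$. By Lemma~\ref{lem:chirp}, as $T\to\infty$ the Fourier coefficients of $\e(a\cdot P)$ have moduli $(T^D\Delta_a)^{-1/2}\one_{K_a}$, up to $o(1)$ in $\ell^2$.

Fix a large $T$. Append $D$ zero rows to $T^{-D/d}V_0$ and perturb the result slightly to a generic $V$. Then $\vol(a,j)/\ell_a$ equals $(T^D\Delta_a)^{-1}$ up to a factor close to one. Give $\beta_{a,j}$ the required modulus and the argument of the corresponding Fourier coefficient. This proves the display. The set $A'$ is simple because $A$ is, and the last claim is Parseval's identity.
\end{proof}

\subsection{Handling Overlapping Frequencies}
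\noindent
The texture dictates the distribution of $\theta$, so the tracks cannot be placed freely. We show that they can be made disjoint whenever they fit on average.

Consider finitely many \emph{types} $r$, each with a simple set $A_r\subset\Z^{m_r}$ and a generic matrix $V_r$. Let $\Theta$ be the disjoint union of the tori $\Theta_r=\T^{m_r\times d}$. For a bounded function $w\ge0$ on $\Theta$, let $w_{r,a}$ be the density of the image of $w\,d\theta|_{\Theta_r}$ under $\theta\mapsto a\theta$. Put
\[
 |w|_r=\int_{\Theta_r}w,\qquad Lw=\sum_r\sum_{a\in A_r}\vol_r(a)\,w_{r,a}.
\]
In this subsection, $C$ denotes constants depending only on the $A_r$ and $V_r$.

\begin{lemma}\label{lem:pack}
For every bounded $w\ge0$ and $\eps>0$ there are finitely many tracks $(\theta,\tau)$, with $w(\theta)>0$ and $\tau\le\eps$, such that all their boxes are pairwise disjoint and the tracks of each type $r$ have total mass at least
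\[
 |w|_r-C\|(Lw-1)_+\|_{L^1}-\eps .
\]
\end{lemma}

\begin{proof}
\emph{Trimming.} Let $E\subset\T^d$ be open. Put $g=\min(1,\one_E/Lw)$, with $g=1$ where $Lw=0$, and let $\tilde w(\theta)=w(\theta)\min_{a\in A_r}g(a\theta)$ on $\Theta_r$. Then
\begin{equation}\label{eq:trim}
 L\tilde w\le g\,Lw\le\one_E,\qquad
 |w|_r-|\tilde w|_r\le\sum_a\int(1-g)\,w_{r,a}\le C\|(Lw-\one_E)_+\|_{L^1}.
\end{equation}
Taking $E=\T^d$, we may assume that $Lw\le1$.

\emph{One round.} Suppose that $Lw\le\one_E$ a.e.\ with $E$ open, and let $h\in(0,1)$ and $\eta>0$. We claim that there are
\begin{itemize}
\item tracks with $w(\theta)>0$, $\tau\le\eps$ and disjoint boxes in $E$, whose mass in type $r$ is at least $h(1-Ch)|w|_r-\eta$;
\item an open set $E'\subset E$ that meets none of these boxes;
\item a bounded $w'\ge0$, vanishing where $w$ does, with $Lw'\le\one_{E'}$ and $|w'|_r\ge(1-h)|w|_r-\eta$.
\end{itemize}
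Repeating this $J$ times gives mass at least $(1-Ch)(1-(1-h)^J)|w|_r-J^2\eta$. The lemma follows by choosing $h$, then $J$, then $\eta$.

To prove the claim, take a Poisson process on $\Theta$ with intensity $h\tau^{-d}w$, and regard each of its points as a track $(\theta,\tau)$. All limits below are for $\tau\to0$. The mass in type $r$ tends to $h|w|_r$ in probability.

Delete a track if its boxes leave $E$, meet each other, or meet a box of another point. For almost every $\theta$ with $w(\theta)>0$, the points $a\theta$ are distinct and lie in $E$. So the first two events do not occur for small $\tau$. The third requires another point $\theta'$ with some $a'\theta'$ within $C\tau$ of some $a\theta$. As $w_{r,a}\le1/\vol_r(a)$, this has probability at most $Ch$. By the Mecke formula, the expected deleted mass in type $r$ is at most $Ch^2|w|_r+o(1)$. By Markov's inequality, after enlarging $C$, the first item holds for all types with probability at least $1/2-o(1)$.

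Let $O$ be the complement of the closed boxes of all points, deleted or not. It is open and symmetric. Put
\[
 E'=E\cap O,\qquad p(\omega)=\PP[\omega\in O],\qquad Z=\one_O/p .
\]
Let $D(\omega)$ be the set of those $\theta$ for which a closed box of $(\theta,\tau)$ contains $\omega$. Its intensity is $-\log p(\omega)$. This is at most $C$ everywhere, so $Z$ is uniformly bounded. By Lebesgue differentiation it is at most $hLw(\omega)+o(1)$ for almost every $\omega$. Hence
\begin{equation}\label{eq:survive}
 \liminf p(\omega)\ge e^{-h}\ge1-h\quad\text{a.e.}
\end{equation}

If $\omega\ne\pm\omega'$ and $\tau$ is small, one track can cover both points only by boxes with indices $a'\ne\pm a$. The pair $(a\theta,a'\theta)$ is uniform under Haar measure and $w$ is bounded. So $D(\omega)\cap D(\omega')$ has intensity $O(\tau^{-d}\tau^{2d})\to0$. By inclusion and exclusion,
\begin{equation}\label{eq:indep}
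 \E\big[Z(\omega_1)\cdots Z(\omega_q)\big]\to1
 \quad\text{if }\omega_i\ne\pm\omega_j\text{ for all }i\ne j .
\end{equation}

Define $w''(\theta)=(1-h)\,w(\theta)\prod_{a\in A_r^+}Z(a\theta)$ on $\Theta_r$. Since $Z$ is even,
\[
 w''_{r,a}(\omega)=(1-h)Z(\omega)\int_{a\theta=\omega}w(\theta)\prod_{a'\in A_r^+\setminus\{\pm a\}}Z(a'\theta)\,d\theta ,
\]
where the integral is with respect to the uniform law on the fiber. For almost every $\omega$ and almost every pair $\theta,\tilde\theta$ in its fiber, all the points $a'\theta$ and $a'\tilde\theta$ occurring here are distinct up to sign. Indeed, each of them is uniform given $\omega$, and $(a'\pm a'')\theta\ne0$ almost surely for distinct $a',a''\in A_r^+$. By \eqref{eq:indep} and bounded convergence, the first two moments of the fiber integral tend to $w_{r,a}(\omega)$ and $w_{r,a}(\omega)^2$. Therefore
\[
 \E\,\|Lw''-(1-h)Z\,Lw\|_{L^1}\to0 .
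\]
The same computation without conditioning gives $|w''|_r\to(1-h)|w|_r$ in probability.

Finally, $(1-h)Z\,Lw\le(1-h)p^{-1}\one_{E'}$. So \eqref{eq:survive} implies $\E\|(Lw''-\one_{E'})_+\|_{L^1}\to0$. Trimming $w''$ as in \eqref{eq:trim} gives the third item with probability tending to one. Hence all three items hold for some outcome.
\end{proof}

\subsection{Assembling the Image}
\noindent
We use a theorem of Meir and Moser~\cite{MeirMoser}: cubes with sides at most $x<\tau$ and total volume at most $(\tau-x)^d$ can be packed, parallel to the axes, into a cube of side $\tau$.

For each of finitely many types $r$, fix a polynomial $F_r=\sum_{a\in A_r}f_{r,a}\e(a\cdot y)$ with $A_r$ simple, a bounded probability density $w_r$ on $\Theta_r$, and numbers $\ell_{r,a}=\ell_{r,-a}>0$. A \emph{tile} $i$ consists of a type $r_i$, a gain $\gamma_i\in\C\setminus\{0\}$, a half-open cube $Q_i\subset[0,1)^d$ of side $\sigma_i$, and a bandwidth $\tau_i>0$.

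\begin{proposition}\label{prop:synth}
Assume that
\begin{equation}\label{eq:load}
 \operatorname*{ess\,sup}_{\omega}\ \sum_{r,a}\ell_{r,a}\,w_{r,a}(\omega)<1 .
\end{equation}
For each $n$ in an infinite set, let finitely many tiles with disjoint cubes be given, such that
\begin{equation}\label{eq:tiles}
 \sum_{i\colon r_i=r}\tau_i^d\le1\ \text{ for all }r,\qquad\max_i\tau_i\to0,\qquad\min_in\sigma_i\tau_i\to\infty .
\end{equation}
Then there are images $z_n$ vanishing outside $\bigcup_inQ_i$, points $\theta_i\in\operatorname{supp}w_{r_i}$, and disjoint sets $\Omega_{i,a}\subset\T^d$, $a\in A_{r_i}$, with the following properties. All errors are uniform in $i$.
\begin{enumerate}
\item[(i)] Fix $K=\{-R,\dots,R\}^d$ with $R\ge0$, and let $k$ be uniform subject to $k+K\subset nQ_i$. The law of $(z_n(k+k')/\gamma_i)_{k'\in K}$ is within $o(1)$ in $W_2$ of the law of $(F_{r_i}(y+\theta_ik'))_{k'\in K}$ with $y$ uniform.
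\item[(ii)] The set $\Omega_{i,a}$ lies within $o(1)$ of $a\theta_i$, and $\lambda_n(\Omega_{i,a})=(1+o(1))\,\ell_{r_i,a}\tau_i^d$.
\item[(iii)] With $h_{i,a}=|\gamma_i|\,|f_{r_i,a}|\,\big(\sigma_i^d/(\ell_{r_i,a}\tau_i^d)\big)^{1/2}$,
\[
 \int\Big(|\hat z_n|-\sum_{i,a}h_{i,a}\one_{\Omega_{i,a}}\Big)^2d\lambda_n=o\Big(\sum_i|\gamma_i|^2\sigma_i^d\Big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
By a diagonal argument, it suffices to fix $R$ and a small $\eps$, and to obtain errors $O(\eps)$ for all large $n$, with constants independent of $\eps$.

Apply Lemma~\ref{lem:spread} to each type. For $b=(a,j)\in A_r'$ put $f'_{r,b}=f_{r,a}\beta_{a,j}$, and let $F'_r(y,u)$ be the polynomial with these coefficients. It is within $O(\eps)$ in $L^2$ of $F_r(y+P(u))$, and $y+P(u)$ is uniform. Since $F_r'$ is Lipschitz, there is $\eta>0$ with the following property. If $\theta'$ is within $2\eta$ of $(\theta,0)$, where $0$ denotes $D$ additional zero rows, then
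\begin{equation}\label{eq:patch}
 W_2\Big(\Law\big(F_r'(y'+\theta'k')\big)_{k'\in K},\ \Law\big(F_r(y+\theta k')\big)_{k'\in K}\Big)=O(\eps)
\end{equation}
for uniform $y'$ and $y$, and each $(a,j)\theta'$ is within $\eps$ of $a\theta$.

Fix $\eta_0>0$, independent of $\eps$, such that \eqref{eq:load} still holds after multiplication by $(1+\eta_0)^2$. Let $w'_r$ be $1+\eta_0$ times the joint density of $\theta\sim w_r$ and $D$ independent rows uniform on $[-\eta,\eta]^d$. As $\eta\to0$, we have $w'_{r,(a,j)}\to(1+\eta_0)w_{r,a}$ in $L^1$. Since $\sum_j\vol_r(a,j)=(1+O(\eps))\ell_{r,a}$, it follows that $\|(Lw'-1)_+\|_{L^1}\to0$. For small $\eta$, Lemma~\ref{lem:pack} thus gives tracks with disjoint boxes, arbitrarily small sides, and mass greater than one in each type. These tracks do not depend on $n$.

A subcube $u+(0,\tau_i)^d$ of $(0,\tau)^d$ determines the track $(\theta'+V\operatorname{diag}(u),\tau_i)$, whose boxes lie in those of $(\theta',\tau)$. Disjoint subcubes give disjoint boxes. We fill the fixed tracks one after another by the Meir--Moser theorem. By \eqref{eq:tiles}, for large $n$ every tile receives its own track $(\theta_i',\tau_i)$ of the correct type. All boxes are disjoint, and $\theta_i'$ is within $2\eta$ of some $(\theta_i,0)$ with $\theta_i\in\operatorname{supp}w_{r_i}$. Put
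\[
 \Omega_{i,a}=\bigcup_{j\in K_a}B_{(a,j)}(\theta_i',\tau_i).
\]
Since $n\tau_i\to\infty$, this gives (ii).

Let $q_i$ be the lower corner of $Q_i$, and let $v_l$ be the columns of $V_{r_i}$. For $k\in nQ_i$ define
\[
 Y_i(k)=\theta_i'k+\frac{\tau_i}{2n\sigma_i}\sum_{l=1}^d(k_l-nq_{i,l})^2\,v_l,\qquad
 z_n(k)=\gamma_i\,F'_{r_i}\big(y_i+Y_i(k)\big),
\]
with shifts $y_i$ still to be chosen. For a fixed integer vector $b\ne0$, the function $\chi_{i,b}=\one_{nQ_i}\,\e(b\cdot Y_i)$ is a product of $d$ chirps. In the notation of Lemma~\ref{lem:chirp}, they have
\[
 |\kappa|s=|b\cdot v_l|\,\tau_i\to0,\qquad|\kappa|s^2=|b\cdot v_l|\,n\sigma_i\tau_i\to\infty .
\]
Hence the average of $\chi_{i,b}$ over the tile tends to zero. By Weyl's criterion, $y_i+Y_i(k)$ equidistributes, uniformly in $i$ and $y_i$. Moreover, $Y_i(k+k')=Y_i(k)+\theta_i'k'+o(1)$ for $k'\in K$. Together with \eqref{eq:patch}, this gives (i).

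By Lemma~\ref{lem:chirp} again, $\hat\chi_{i,b}=\psi_{i,b}+\varrho_{i,b}$ for $b\in A'_{r_i}$, where
\[
 |\psi_{i,b}|^2=\frac{\sigma_i^d}{\vol_{r_i}(b)\,\tau_i^d}\,\one_{B_b(\theta_i',\tau_i)},\qquad
 \int|\varrho_{i,b}|^2d\lambda_n=o(\sigma_i^d).
\]
We have $\hat z_n=\sum_{i,b}\gamma_if'_{r_i,b}\,\e(b\cdot y_i)\,(\psi_{i,b}+\varrho_{i,b})$. The terms with $\psi$ have disjoint supports, and their sum has modulus exactly $\sum h_{i,a}\one_{\Omega_{i,a}}$. Now take the $y_i$ independent and uniform. The variables $\e(b\cdot y_i)$ are orthonormal, so the sum of the terms with $\varrho$ has expected squared norm
\[
 \sum_{i,b}|\gamma_if'_{r_i,b}|^2\int|\varrho_{i,b}|^2d\lambda_n=o\Big(\sum_i|\gamma_i|^2\sigma_i^d\Big),
\]
however many tiles there are. Some choice of the shifts therefore gives (iii).
\end{proof}

\section{Mathematical Considerations}
\noindent
We now apply Proposition~\ref{prop:synth} twice. First the densities $w_r$ will encode a texture. Then the sizes and gains of the tiles will encode two histograms with many scales.

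\subsection{Keeping Colors and Textures}
\noindent
Let $\Pi(z)$ be the law of the position and the surrounding pattern, $(k/n,\,z(k+\cdot))$, for $k$ uniform in $\Lambda_n$. It is a measure on $[0,1]^d\times(\C^c)^{\Z^d}$ with the product topology. Let $M(z)$ be the law of $(\omega,|\hat z(\omega)|^2)$ under $\lambda_n$.

\begin{definition}
Let $x_n\colon\Lambda_n\to\R^c$ be uniformly bounded. A sequence $(z_n)$ is a \textbf{look-alike} of $(x_n)$ if each $z_n$ is a rearrangement of $x_n$ and $\int\varphi\,d\Pi(z_n)-\int\varphi\,d\Pi(x_n)\to0$ for every bounded continuous $\varphi$.
\end{definition}

A look-alike thus has exactly the same joint color histogram. In every region of the picture, it has asymptotically the same distribution of patches of each fixed size.

\begin{theorem}\label{thm:texture}
Let $x_n\colon\Lambda_n\to\R^c$ be uniformly bounded. Assume that the measures $|\hat x_n|^2\lambda_n$ converge weakly to $\rho$, and let $S$ be the density of the absolutely continuous part of $\rho$. For a probability measure $M$ on $\T^d\times[0,\infty)$, the following are equivalent.
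\begin{enumerate}
\item[(a)] There is a look-alike $(z_n)$ of $(x_n)$ with $M(z_n)\to M$ weakly.
\item[(b)] $M(d\omega,dt)=d\omega\,M_\omega(dt)$, where for almost every $\omega$ the probability measures $M_\omega$ satisfy
\[
 M_{-\omega}=M_\omega\qquad\text{and}\qquad\int t\,M_\omega(dt)\le S(\omega).
\]
\end{enumerate}
\end{theorem}

Here $n$ may run through any infinite set. The assumption on $\rho$ always holds along a subsequence.

\begin{proof}
For uniformly bounded real images and a fixed lag $k'$,
\begin{equation}\label{eq:wk}
 \int\e(k'\cdot\omega)\,|\hat z|^2d\lambda_n=\frac1N\sum_k\langle z(k+k'),z(k)\rangle+O(1/n).
\end{equation}
So every look-alike has the same limit $\rho$. Under (a), each continuous $\varphi\ge0$ therefore satisfies
\[
 \int\varphi(\omega)\,t\,dM\le\liminf\int\varphi\,|\hat z_n|^2d\lambda_n=\int\varphi\,d\rho .
\]
The first marginal of $M$ is Haar measure, and $|\hat z_n|$ is even. An absolutely continuous measure that is bounded by $\rho$ is bounded by $S\,d\omega$. This proves (b).

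\emph{Step 1: reduction of the converse.} Give pairs $(\Pi,M)$ the metrizable topology of weak convergence together with convergence of the second moment of the central pixel. Call a pair \emph{attainable} if it is the limit of $(\Pi(z_n),M(z_n))$ for some images $z_n\colon\Lambda_n\to\C^c$, $n=1,2,\dots$. The attainable pairs form a closed set.

Assume (b). It suffices to show that $(\Pi,M)$ is attainable for every limit point $\Pi$ of $\Pi(x_n)$. Indeed, along a subsequence with $\Pi(x_n)\to\Pi$, we then have $W_2(\Hist(x_n),\Hist(z_n))\to0$. By \eqref{eq:birkhoff}, some rearrangements $z_n'$ of $x_n$ satisfy $\|z_n'-z_n\|\to0$, and they have the same limit $(\Pi,M)$. Every subsequence contains such a subsequence. So the rearrangements whose pairs are closest to $(\Pi(x_n),M)$ satisfy (a).

\emph{Step 2: simplifying the target.} Divide $[0,1)^d$ into equal cubes $U$. Let $P_U$ be the law of the pattern under $\Pi$, given that the position lies in $U$. It is stationary, because a fixed shift moves $k/n$ by $O(1/n)$ and affects only $O(N/n)$ boundary sites. By \eqref{eq:wk}, $\rho$ is the average of the spectral measures of the $P_U$. As the cubes shrink, $\sum_U\mathrm{Leb}|_U\otimes P_U\to\Pi$. We may thus assume that $\Pi$ equals this sum.

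Write $M_\omega=\Law(S(\omega)\xi_\omega)$, where $\xi_\omega\ge0$ has mean at most one and its law is even in $\omega$. The measure $M$ depends continuously on $S$ and on the map $\omega\mapsto\Law(\xi_\omega)$, with respect to convergence in measure. Finitely supported laws on $(0,\infty)$ with mean one are weakly dense among laws on $[0,\infty)$ with mean at most one, since a small mass far out supplies the missing mean. Approximate $\omega\mapsto\Law(\xi_\omega)$ by an even map that takes finitely many such values, and convolve it with an even mollifier. We may then assume that
\[
 \PP[\xi_\omega=s]=\pi_s(\omega)\quad(s\in\Xi),\qquad\sum_s\pi_s=\sum_ss\,\pi_s=1,
\]
where $\Xi\subset(0,\infty)$ is finite and the $\pi_s$ are continuous and even.

By Lemma~\ref{lem:wave}(a), we may further replace each $P_U$ by the law of $b_U+W_U$, and $S$ by $\sum_U|U|\,S_{W_U}$. Here $b_U\in\R^c$, and $W_U$ is a wave field with polynomials $F_{U,\theta}$ and coefficients $f_{U,a}(\theta)$. Now $S$ is continuous.

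\emph{Step 3: choice of the types.} Fix $\eps>0$ and put $S_\eps=S+\eps$. Partition the parameter torus of each $W_U$ into cubes $C$ of diameter at most $\eta$, and pick $\theta_C\in C$. A type is a triple $r=(U,C,(s_a))$, where $s_a=s_{-a}\in\Xi$ labels the frequencies $a\in A$ of $W_U$. Set
\[
 F_r=F_{U,\theta_C},\qquad w_r=\frac{\one_C}{|C|},\qquad
 p_r=|U|\,|C|\prod_{a\in A^+}s_a\,\pi_{s_a}(a\theta_C),
\]
\[
 t_{r,a}=s_a\,S_\eps(a\theta_C),\qquad
 \ell_{r,a}=\frac{p_r\,|f_{U,a}(\theta_C)|^2}{t_{r,a}} .
\]
We omit types with $p_r=0$ and frequencies with zero coefficient. Tiles of a type with $F_r=0$ will simply be left zero.

Because $\sum_ss\pi_s=1$, the sum of $p_r$ over the labels is $|U||C|$. For the same reason, every function $\psi$ on $\Xi$ satisfies
\begin{equation}\label{eq:labels}
 \sum_{\text{labels}}\ell_{r,a}\,\psi(s_a)
 =|U|\,|C|\,\frac{|f_{U,a}(\theta_C)|^2}{S_\eps(a\theta_C)}\sum_s\pi_s(a\theta_C)\,\psi(s).
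\end{equation}
Take $\psi=1$. By uniform continuity and \eqref{eq:wavedensity}, the function $\sum_{r,a}\ell_{r,a}w_{r,a}$ converges in $L^\infty$ to $S/S_\eps$ as $\eta\to0$. Since $S$ is bounded, \eqref{eq:load} holds for small $\eta$. With general $\psi$, \eqref{eq:labels} shows that, weakly as $\eta\to0$,
\begin{equation}\label{eq:limit}
 \sum_{r,a}\ell_{r,a}\,\delta_{(a\theta_C,\,t_{r,a})}\longrightarrow
 \frac{S(\omega)}{S_\eps(\omega)}\,d\omega\,\Law\big(S_\eps(\omega)\xi_\omega\big).
\end{equation}

\emph{Step 4: choice of the tiles.} Divide the cubes $U$ into equal tiles of side $\sigma\asymp n^{-1/3}$. Assign types so that the indicator of the tiles of type $r$ converges weakly to $(p_r/|U|)\one_U$. An independent random assignment achieves this. Let $p_r'\to p_r$ be the total volume of these tiles, and put $\gamma_i=1$ and $\tau_i^d=\sigma^d/p'_{r_i}$. Then \eqref{eq:tiles} holds, and Proposition~\ref{prop:synth} gives images with $h_{i,a}^2=(1+o(1))\,t_{r_i,a}$.

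Add the constant $b_U$ on $nU$ for each $U$, and call the result $z_n$. The transform of the added image is $O(N^{-1/2})$ outside any neighborhood of the hyperplanes $\omega_l=0$. So it does not affect the limit points of $M(z_n)$.

Let $n\to\infty$ and then $\eta\to0$. By (i), the patterns at positions in $U$ approach the mixture over $\theta$ of the laws of $b_U+F_{U,\theta}(y+\theta\,\cdot)$, which is $P_U$. Their second moments converge as well. By (ii) and (iii), the part of $M(z_n)$ over the sets $\Omega_{i,a}$ approaches the right side of \eqref{eq:limit}. The remaining part concentrates at $t=0$, and it is determined by the first marginal. Hence $\Pi$ is attainable together with
\[
 d\omega\,\Big(\frac{S}{S_\eps}\,\Law(S_\eps\xi_\omega)+\frac{\eps}{S_\eps}\,\delta_0\Big).
\]
This measure tends to $M$ as $\eps\to0$.
\end{proof}

\subsection{A Converse to the Uncertainty Principle}
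\noindent
Theorem~\ref{thm:texture} concerns amplitudes of order one. It does not describe energy carried by a vanishing fraction of the coefficients. We now treat all scales at once, keeping only the pixel histogram. In this subsection $c=1$ and $\lambda_n$ is uniform on the DFT grid.

Let $x\colon\Lambda_n\to\C$ list the pixel values and $g\colon\Lambda_n\to[0,\infty)$ the desired amplitudes, with $\|x\|=\|g\|=1$. Write $x_1^*\ge x_2^*\ge\cdots$ for the sorted moduli and $E_x(s)=N^{-1}\sum_{j\le s}(x_j^*)^2$, and likewise for $g$. Define
\begin{align*}
 \Delta(x,g)&=\min_\pi W_2\big(\Amp(x\circ\pi),\Hist(g)\big),\\
 \Gamma_\kappa(x,g)&=\max\big\{E_x(s)+E_g(t)-1\colon s,t\in\{0,\dots,N\},\ st\le\kappa N\big\}.
\end{align*}

Let $P$ and $Q$ be the orthogonal projections onto $s$ pixels and onto $t$ frequencies. Then $\|P+Q\|\le1+\|PQ\|$, and $PQ$ has Hilbert--Schmidt norm $\sqrt{st/N}$. This is the argument of Donoho and Stark~\cite{DonohoStark}, and it gives
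\begin{equation}\label{eq:ds}
 \Gamma_\kappa(x,g)\le\sqrt\kappa+2\Delta(x,g).
\end{equation}
So for compatible histograms, $\Gamma_\kappa$ is small when $\kappa$ is a small constant. We show that it is enough for $\Gamma_\kappa$ to be small at a large constant.

\begin{theorem}\label{thm:converse}
For every $d$ and $\eps>0$ there is $\delta>0$ such that, for all $n$ and all $x,g$ as above,
\[
 \Big|\frac1N\sum_kx(k)\Big|\le\delta\quad\text{and}\quad\Gamma_{1/\delta}(x,g)\le\delta
 \qquad\Longrightarrow\qquad\Delta(x,g)\le\eps .
\]
\end{theorem}

A condition on the mean is needed because rearrangements do not change $\hat x(0)$.

\begin{proof}
Consider a sequence of pairs $(x,g)$ satisfying the hypotheses with $\delta\to0$. Taking $s=t=N$ shows that $N>1/\delta$, so $n\to\infty$. Fix $\eps\le1/8$ with $1/\eps$ an integer. It suffices to show that $\Delta\le O(\sqrt\eps)+o(1)$ along a subsequence, with an absolute constant. We pass to subsequences freely. The \emph{energy} of a set of entries is $N^{-1}$ times the sum of their squared moduli. Setting entries of energy $\En$ to zero moves a histogram by at most $\sqrt\En$ in $W_2$.

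\emph{Step 1: classes.} Put $T_0=1/\eps$ and $T_\alpha=T_{\alpha-1}+\lfloor\eps T_{\alpha-1}\rfloor$. Class $\alpha$ consists of the ranks in $(T_{\alpha-1},T_\alpha]$. Its size $|\alpha|$ satisfies
\[
 \eps T_\alpha/4\le|\alpha|\le\eps T_{\alpha-1},\qquad\text{and}\qquad T_\alpha\ge(1+\eps/2)T_{\alpha-1}.
\]
Replacing the moduli in each class by their root mean square keeps the energy of the class. With $g^*_{N+1}=0$, the squared error is at most
\[
 \frac\eps N\sum_jj\big((g_j^*)^2-(g_{j+1}^*)^2\big)=\eps,
\]
and the same holds for $x$. The first $T_0$ entries of either list have energy at most $\delta$, by the hypothesis with $s=N$ or $t=N$.

For $g$, keep and flatten the classes $\beta$ with $T_\beta\le(1-\eps)N$, and set the other entries to zero. For $x$, call the classes with $T_\alpha\le\eps^2N$ \emph{peaks}. Flatten their moduli and round their arguments to multiples of $2\pi\eps$. The following ranks, up to $(1-2\eps)N$, form one further class, the \emph{bulk}. We leave it unchanged and read its $T_\alpha$ as $N$. Set the other entries of $x$ to zero. All these changes cost $O(\sqrt\eps)$ in $W_2$.

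The bulk values are bounded by $2/\eps$, so we may assume that their empirical law converges in $W_2$ to some $\mu_0$. By the Cauchy--Schwarz inequality on the complement of the bulk, $\mu_0$ has mean $O(\sqrt\eps)$. If $\mu_0=\delta_0$, we set the bulk to zero as well. Next let
\[
 \mu_1=\eps\,\delta_{1/\sqrt\eps}+(1-\eps)\,\delta_0,
\]
which has mean $\sqrt\eps$ and second moment one. Peak entries with a common value $\zeta$, diluted with $1/\eps-1$ times as many zeros, have the law $\mu_1$ scaled by $\sqrt\eps\,\zeta$.

Apply Lemma~\ref{lem:wave}(b) to the centered laws and rescale. This gives polynomials $F_0,F_1$ with simple spectra and $f_{r,-a}=f_{r,a}\ne0$, such that $W_2(\Law F_r,\mu_r)=O(\sqrt\eps)$ and $\|F_r\|_{L^2}^2$ is the second moment of $\mu_r$.

\emph{Step 2: matching the scales.} For $u\in(2\delta,1)$ let
\[
 I(u)=\min\{s\colon E_x(s)\ge u\},\qquad J(u)=\min\{t\colon E_g(t)\ge1+2\delta-u\}.
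\]
The hypothesis forces $I(u)J(u)>N/\delta$. Let $\En^x_\alpha$ and $\En^g_\beta$ be the energies of the classes that we kept. Let $\En_{\alpha\beta}$ be the measure of the set of $u$ with $I(u)$ in class $\alpha$ and $J(u)$ in class $\beta$. Then
\[
 \sum_\beta\En_{\alpha\beta}\le\En^x_\alpha,\qquad
 \sum_\alpha\En_{\alpha\beta}\le\En^g_\beta,\qquad
 \sum_{\alpha,\beta}\En_{\alpha\beta}\ge1-O(\eps),
\]
and $R_{\alpha\beta}:=\delta T_\alpha T_\beta/N>1$ whenever $\En_{\alpha\beta}>0$.

Divide each positive $\En_{\alpha\beta}$ into at most $1/\eps$ \emph{pieces}, in proportion to the numbers of entries of class $\alpha$ with each rounded argument. For the bulk there is a single piece. A piece of energy $\En$ accounts for
\[
 s=|\alpha|\,\En/\En^x_\alpha\ \text{ pixels}\qquad\text{and}\qquad t=|\beta|\,\En/\En^g_\beta\ \text{ frequencies}.
\]
These numbers need not be integers. Discard the piece if $\En<\eps^3R_{\alpha\beta}^{-1/2}(\En^x_\alpha+\En^g_\beta)$. With one index fixed, the numbers $R_{\alpha\beta}>1$ grow geometrically in the other, so $\sum R_{\alpha\beta}^{-1/2}=O(1/\eps)$. The discarded energy is therefore $O(\eps)$, regardless of the number of classes. Every remaining piece satisfies
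\begin{equation}\label{eq:product}
 st\ge\frac{\eps^2T_\alpha T_\beta}{16}\cdot\frac{\eps^6}{R_{\alpha\beta}}=\frac{\eps^8N}{16\,\delta}.
\end{equation}

\emph{Step 3: tiles.} Bulk pieces have type $0$ and peak pieces have type $1$. Let $L_r$ be $\eps/4$ plus the limit of $N^{-1}\sum t$, summed over the remaining pieces of type $r$. Then $L_0+L_1\le1-\eps/2$. Take
\[
 w_r=1,\qquad\ell_{r,a}=L_r|f_{r,a}|^2/\|F_r\|_{L^2}^2,
\]
so that \eqref{eq:load} holds.

Represent each piece by $q=\lceil\delta^{-1/4}\rceil$ equal tiles with $\tau^d=t/(qNL_r)$. For a peak piece with value $\zeta$, put $\sigma^d=s/(\eps qN)$ and $\gamma=\sqrt\eps\,\zeta$. For a bulk piece, put $\sigma^d=s/(qN)$, and choose $\gamma=1+o(1)$ so that $\gamma^2\|F_0\|_{L^2}^2$ is the mean square of the bulk. In both cases
\begin{equation}\label{eq:energy}
 |\gamma|^2\,\|F_r\|_{L^2}^2\,\sigma^d=\En/q .
\end{equation}
The volumes $\sigma^d$ tend to zero uniformly, and their sum is at most $(1-2\eps)+\eps$. By the Meir--Moser theorem, the cubes fit into $[0,1)^d$. In each type $\sum\tau^d\le1$ eventually, and $\tau^d\le4/(\eps q)\to0$. By \eqref{eq:product}, we also have $(n\sigma\tau)^d\ge st/(q^2N)\to\infty$. So Proposition~\ref{prop:synth} applies and gives an image $z$. Note that $\sum_i|\gamma_i|^2\sigma_i^d\le2+o(1)$.

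By \eqref{eq:energy}, every tile of a piece in class $\beta$ has
\[
 h_{i,a}^2=N\En/t=N\En^g_\beta/|\beta|,
\]
which is the square of the flattened value of $g$ on that class. By (ii), the sets $\Omega_{i,a}$ of the piece contain $(1+o(1))t$ grid points in total. The part of $g$ that no piece accounts for has energy $O(\eps)$. Hence (iii) gives $W_2(\Amp(z),\Hist(g))=O(\sqrt\eps)+o(1)$.

By (i) with $R=0$, the histogram of $z$ on tile $i$ is within $|\gamma_i|(O(\sqrt\eps)+o(1))$ of $\mu_{r_i}$ scaled by $\gamma_i$. The tile has $(1+o(1))N\sigma_i^d$ pixels. The squared distance $W_2^2$ is convex under mixtures, and the part of $x$ that no piece accounts for has energy $O(\eps)$. So $W_2(\Hist(z),\Hist(x))=O(\sqrt\eps)+o(1)$. The claim follows from \eqref{eq:birkhoff} and Parseval's identity.
\end{proof}

\section{Use Cases}
\noindent
We record consequences for images, periodograms and polynomials with restricted coefficients.

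\subsection{Matching an Amplitude Histogram}

\begin{corollary}
In the setting of Theorem~\ref{thm:texture}, a law $\nu$ on $[0,\infty)$ is the weak limit of $\Amp(z_n)$ for some look-alike $(z_n)$ if and only if it satisfies \eqref{eq:criterion}.
\end{corollary}

\begin{proof}
For necessity, apply Theorem~\ref{thm:texture} to a limit point of the tight sequence $M(z_n)$ and use Jensen's inequality. For sufficiency, let $T=r^2$ with $r\sim\nu$, and let $S'=S(\omega)$ with $\omega$ uniform. Condition \eqref{eq:criterion} says that $T$ is smaller than $S'$ in the increasing concave order. By Strassen's theorem \cite{Strassen}, \cite[Theorem~4.A.5]{Orders}, there is a coupling with $\E[T\mid S']\le S'$. Take $M_\omega=\Law(T\mid S'=S(\omega))$, which is even because $S$ is.
\end{proof}

For white noise of any bounded distribution, $S$ is constant. Then \eqref{eq:criterion} only requires the second moment of $\nu$ to be at most the variance of the noise.

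If the patches need not be kept, the target only has to be free of dominant coefficients.

\begin{corollary}
For all $d$, $B$ and $\eps>0$ there is $\eta>0$ with the following property. If $x$ has mean zero, $\|x\|=\|g\|=1$, $\max|x|\le B$ and $E_g(1)\le\eta$, then $\Delta(x,g)\le\eps$.
\end{corollary}

\begin{proof}
Take $\delta$ from Theorem~\ref{thm:converse} and $\eta=\delta^3/B^2$. Let $st\le N/\delta$. If $s\le\delta N/B^2$, then $E_x(s)\le\delta$. Otherwise $t\le B^2/\delta^2$, and so $E_g(t)\le\delta$.
\end{proof}

For $d=2$, amplitudes proportional to $1/|\omega|$ at the nonzero frequencies have $E_g(1)=O(1/\log n)$. After normalization, their histogram is thus asymptotically compatible with every bounded centered pixel histogram.

\subsection{Periodograms without Noise}
\noindent
The raw periodogram of a random sample is the standard example of an inconsistent estimator. The next result shows that its fluctuations are never forced by the local statistics of the sample.

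\begin{corollary}\label{cor:consistent}
If $\rho=S\,d\omega$ in Theorem~\ref{thm:texture}, then some look-alike satisfies $|\hat z_n|^2\to S$ in $L^1(\T^d)$.
\end{corollary}

\begin{proof}
Use Haar measure for $\lambda_n$, which does not change $\rho$ by \eqref{eq:wk}, and take $M_\omega=\delta_{S(\omega)}$. Testing against $\min(1,|t-\tilde S(\omega)|)$, with $\tilde S$ continuous and close to $S$, gives $|\hat z_n|^2\to S$ in measure. The integrals converge too, so Scheff\'e's lemma applies.
\end{proof}

\subsection{Spectra over a Given Alphabet}

\begin{corollary}\label{cor:alphabet}
Let $\mathcal A\subset\R^c$ be compact. A function $S$ is the $L^1(\T^d)$-limit of the periodograms of images $z_n\colon\Lambda_n\to\mathcal A$ if and only if $S\,d\omega$ is the spectral measure of a stationary $\mathcal A$-valued field. The patch distributions of $z_n$ can be made to converge to those of any such field.
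\end{corollary}

\begin{proof}
For necessity, take a limit point of the pattern laws and use \eqref{eq:wk}. Conversely, fill $\Lambda_n$ with independent copies of the field on blocks of side $\lfloor\sqrt n\rfloor$. By the law of large numbers, there are realizations $x_n$ whose patch distributions converge to those of the field. Apply Corollary~\ref{cor:consistent} to them.
\end{proof}

\section{Comparisons}

\subsection{Flat Polynomials}
\noindent
For $d=1$ and $\mathcal A=\{-1,1\}$, Corollary~\ref{cor:alphabet} identifies all mean square limits of the normalized moduli of Littlewood polynomials of growing length. That the constant function is such a limit follows from~\cite{OpenAIMinimal,OpenAIUltraflat}. In that case \cite{OpenAIUltraflat} gives uniform convergence, which we do not obtain. Those results do not prescribe the local statistics of the coefficients, other histograms, or other amplitude laws.

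\subsection{Prescribing Individual Amplitudes}
\noindent
The methods of~\cite{IAAFT,SHINE} prescribe the amplitude at every frequency, while~\cite{Redistributor} prescribes a distribution. Only the second formulation admits a result like Theorem~\ref{thm:texture}. Suppose that $x_n$ takes $q$ values and $\rho$ is Haar measure. Draw independent Rayleigh amplitudes of mean square one, one for each of the $N'\sim N/2$ pairs of opposite grid frequencies. Their limiting distribution satisfies condition (b) of the theorem. However, the Rayleigh density is bounded, so a ball of radius $\eps$ in $L^2(\lambda_n)$ has probability at most $(C\eps)^{N'}$. There are at most $q^N$ rearrangements. For small $\eps=\eps(q)$, with probability tending to one, none of them has amplitudes within $\eps$ of the given array.

\subsection{The Uncertainty Principle}
\noindent
Inequality \eqref{eq:ds} and Theorem~\ref{thm:converse} leave out the range in which $st/N$ is of order one. No criterion in terms of $E_x$ and $E_g$ can decide this range. Let $g$ have a single nonzero entry, let $|x|\equiv1$, and let $4$ divide $n$. For $x(k)=(-1)^{k_1}$ we have $\Delta=0$. If instead $x$ takes the values $\pm1$ and $\pm\e(1/8)$ equally often, then $\Delta$ is bounded away from zero. Otherwise a rearrangement would be close to a unimodular multiple of a character, whose histogram is uniform on a rotated group of roots of unity. Both examples have the same $E_x$ and $E_g$.

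\section{Conclusion}
\noindent
Redistribution of pixel values and of Fourier amplitudes can be achieved by the same image. Colors and patch statistics restrict the limiting amplitude distribution only through the spectral density. A centered pixel histogram alone restricts it only through Parseval's identity and the uncertainty principle, apart from the critical range in which finer information matters.

Our proofs give no useful bound on the image size. They also control only one amplitude per frequency, the Euclidean norm over the channels. Quantitative versions, separate control of the channels, and control of the phases remain open.

\end{document}
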